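# Estimating Walk-Based Similarities on Planar Graphs Without a Threshold

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A walk-based similarity, such as personalized PageRank (PPR) or Katz similarity, sums the weights of all walks between two vertices. Random-walk indexes for these similarities guarantee a small relative error only above a threshold, and their cost grows as the threshold decreases. On a grid, almost all PPR values are exponentially small.

We show that no threshold is needed on planar graphs. For every walk-based similarity on a directed planar graph and every fixed $\epsilon>0$, we construct an index of size $n^{1+o(1)}$ that returns any similarity value within a factor $1\pm\epsilon$ in $n^{o(1)}$ time. With size $O(n^{1+\eta})$, for any fixed $\eta>0$, the query time is polylogarithmic. The bounds depend neither on the weights nor on the rate at which the sum converges. The index also counts shortest paths approximately, a task for which the known exact oracle uses $O(n^{3/2})$ space and $O(\sqrt n)$ query time.

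**Keywords:** walk-based similarity, planar graph, random walk, counting oracle

## 1 INTRODUCTION

Many measures of proximity in networks are sums over walks. Murai and Yoshida [16] showed that every such measure reduces to a random walk, and used this reduction to build an index for one-to-one queries. Their formulation of the indexing problem contains a threshold $\delta$, below which no accuracy is promised, and they regard it as crucial.

The threshold excludes most queries on graphs of large diameter. On a $\sqrt n\times\sqrt n$ grid with constant restart probability, the PPR of a typical pair is $\exp(-\Omega(\sqrt n))$. We therefore ask whether the structure of such graphs can replace the threshold:

*Does every walk-based similarity on a planar graph have an index of almost linear size that quickly estimates every value, however small, with small relative error?*

We answer this question affirmatively (Theorem 4.1). The table compares our bounds, for fixed $\epsilon$ and $\eta$, with the threshold-free methods known to us.

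| Method | Size | Query time | Answer |
|---|---|---|---|
| Nested dissection [11] | $O(n\log n)$ | $O(n\log n)$ | exact |
| Separator tables, as in [1] | $O(n^{3/2})$ | $O(\sqrt n)$ | exact |
| This paper | $O(n^{1+\eta})$ | $(\log n)^{O(1)}$ | $1\pm\epsilon$ |
| This paper | $n^{1+o(1)}$ | $n^{o(1)}$ | $1\pm\epsilon$ |

With suitable weights, such an index reports exact distances. Our result thus extends the almost optimal planar distance oracle of [3] from the best walk to the sum over all walks. The main new ingredient is a point location method in which conditioned random walks take the place of shortest paths.

Section 2 surveys related work, Section 3 defines the problem, and Section 4 outlines our method. Sections 5 and 6 construct the index, and Section 7 proves its accuracy. Section 8 gives applications to counting.

## 2 RELATED WORK

Monte Carlo and bidirectional indexes for PPR [7, 13, 18], and their extension to general similarities [16], work on arbitrary graphs. They need a threshold or allow additive error.

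For planar distances, Cabello [2] introduced Voronoi diagrams as an algorithmic tool. They led to exact oracles of size $O(n^{5/3})$ [6] and $O(n^{3/2})$ [9] with logarithmic query time. Charalampopoulos *et al.* [3] reached size $n^{1+o(1)}$ with query time $n^{o(1)}$. Long and Pettie [14] improved this trade-off, and Mozes and Prigan [15] obtained almost linear construction time. We take from [3] the recursion through nested regions, and from [14] the idea of cutting a path into chords of the next region.

Much less is known about sums. Bezáková and Searns [1] count shortest paths in planar graphs, and all paths in planar acyclic graphs, with $O(n^{3/2})$ space and $O(\sqrt n)$ query time. Even for approximate answers, we know of no earlier index for these problems with size $O(n^{2-\Omega(1)})$ and query time $n^{o(1)}$. The connection between planarity, walk sums and loop erasure appears in the work of Fomin [8].

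## 3 PRELIMINARIES

We write $[P]$ for the indicator of a statement $P$. Connectivity, paths and faces refer to the underlying undirected graph, except in Section 8. The set of edges with exactly one endpoint in $U$ is $\partial U$.

### 3.1 Walk-based similarity

Let $G=(V,E)$ be a directed graph with $n$ vertices and nonnegative weights $w$. Let $H_{uv}=w(uv)$, and assume that the spectral radius satisfies $\rho(H)<1$. The weight of a walk is the product of its arc weights, and

$$\sigma(s,t)=\big((I-H)^{-1}\big)_{st}$$

is the total weight of the walks from $s$ to $t$. Katz similarity has $w\equiv\beta$. Up to a scalar, PPR has $w(uv)=\beta/d^+(u)$, where $1-\beta$ is the restart probability.

**Definition 3.1 (Threshold-free index).** *An $\epsilon$-index is a data structure that, for every $s,t\in V$, returns $\hat\sigma(s,t)$ with $|\hat\sigma(s,t)-\sigma(s,t)|\le\epsilon\,\sigma(s,t)$.*

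A word holds a real number or $O(\log n)$ bits, and arithmetic has unit cost. Our queries only add, multiply and compare nonnegative reals, so floating-point approximations of the stored numbers suffice.

### 3.2 Tools

We use the following standard facts.

**Separators [12].** A bounded-degree planar graph on $q\ge2$ vertices can be split into two parts, each with at most $2q/3$ vertices, joined by $O(\sqrt q)$ edges.

**Duality.** In a connected plane graph, the edges crossed an odd number of times by a closed dual walk form a cut. If $\Omega$ and $V\setminus\Omega$ are nonempty and connected, then $\partial\Omega$ is a simple dual cycle, which bounds a disk containing $\Omega$.

**Wilson's theorem [19].** Consider a finite Markov chain that is almost surely absorbed at a root and whose transitions carry labels. There is a random tree directed to the root, with one labeled transition out of every other state, such that the following holds. For each state $x$, the tree path from $x$ is distributed as the chronological loop erasure of the chain started at $x$.

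## 4 PREVIOUS METHODS AND OVERVIEW OF OUR METHOD

### 4.1 Previous methods

*Separators.* Splitting each walk where it first crosses a separator expresses $\sigma(s,t)$ as a sum of $O(\sqrt n)$ products. Storing all factors, recursively, gives the second row of the table.

*Point location.* For distances, the sum becomes a minimum. The oracles of [3, 9, 14] find the best term by binary search. Each step asks on which side of a curve made of shortest paths the query vertex lies.

*Sums as maxima.* Let $a_i>0$, and let $E_i$ be independent exponential variables of mean one. Then $\max_i a_i/E_i$ is distributed as $(\sum_i a_i)/E$, where $E$ is again exponential of mean one. Cohen [5] used this identity to estimate sums.

### 4.2 Limitation of shortest-path methods

The last identity reduces our sum to a maximum, but each term is still a sum over walks. There is no shortest-path tree to supply the separating curves. Consequently, the multiple-source shortest-path structures that answer side queries in [3, 14] are not available.

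### 4.3 Overview of our method

**Theorem 4.1.** *Let $\sigma$ be any walk-based similarity on a directed planar graph, let $\epsilon\in(0,1)$, and let $1\le k\le\sqrt{\log_2 n}$ be an integer. There is a randomized data structure with*

$$\text{size }\ n^{1+O(1/k)}\epsilon^{-2}\qquad\text{and query time }\ (\log n)^{O(k^2)}\epsilon^{-O(k)}$$

*that is an $\epsilon$-index with probability at least $1-1/n$. The implied constants are absolute.*

A constant $k$ gives the third row of the table. For fixed $\epsilon$, taking $k\approx(\log n/\log\log n)^{1/3}$ bounds both the query time and the size per vertex by $\exp(O((\log n)^{2/3}(\log\log n)^{1/3}))$.

To find the largest perturbed term, we hash the terms into buckets, as in heavy-hitter algorithms [4], so that it dominates its bucket. By the maximum principle, it then dominates along a whole path $\Pi$ from the query vertex to the separator. The random walks associated with the other terms rarely touch $\Pi$, so they can serve as separating curves.

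We cannot afford to store these curves. Instead, we build an oracle for side queries whose error probability is controlled by the probability that the walk touches $\Pi$. The oracle never learns $\Pi$.

We assume that $n$ is large and $\epsilon\ge n^{-1/2}$, since otherwise we can store all values.

## 5 REDUCTION TO NESTED DISKS

### 5.1 Normal form

**Lemma 5.1.** *It suffices to prove Theorem 4.1 for simple 2-connected plane graphs with degrees at most 5, faces of length at most 6, and positive weights in both directions of every edge.*

*Proof.* Extend the graph to a triangulation and give each missing arc weight $\theta>0$. As $\theta\to0$, the new similarities, which are all positive, converge to the old ones. For small $\theta$, the nonzero values have negligible relative error, and the zeros can be recognized by comparison with one stored number.

Next, replace each vertex $v$ by a cycle of $\deg v$ copies, one for each incident edge, and triangulate this cycle in a zigzag. The resulting graph has the required shape and at most $6n$ vertices. Let $L$ be the Laplacian of the edges joining copies of the same vertex, and let $S$ be the copy–vertex incidence matrix. Let $M_0$ have entry $-w(uv)$ at the arc representing $uv$, and diagonal entry $(1-H_{vv})/\deg v$ at each copy of $v$.

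Then $S^\top M_0S=I-H$, and $\ker L$ is the range of $S$. Block inversion with respect to $\ker L$ and its orthogonal complement gives

$$(M_0+RL)^{-1}\longrightarrow S(I-H)^{-1}S^\top\qquad(R\to\infty).$$

Fix a large $R$, let $D$ be the diagonal of $M_0+RL$, and set $\tilde H=I-D^{-1}(M_0+RL)$. This matrix is nonnegative and is supported exactly on the new edges. The matrix $(I-\tilde H)^{-1}=(M_0+RL)^{-1}D$ is positive, so $\rho(\tilde H)<1$. After multiplication by $D^{-1}$, its entries approximate $\sigma$ with arbitrarily small relative error. □

From now on, $G$ has this form, and $m=\Theta(n)$ is its number of undirected edges. Let $r=\max\{4,\lceil n^{1/k}\rceil\}$. Each of $r$, $2^k$ and $\log n$ is $n^{O(1/k)}$.

### 5.2 Regions

**Lemma 5.2.** *There are nested partitions $\mathcal P_k=\{V\},\mathcal P_{k-1},\dots,\mathcal P_0$ of $V$ into connected pieces such that each $Q\in\mathcal P_i$ has $O(r)$ children, at most $r^i$ vertices, and $|\partial Q|\le B_i:=Cr^{2+i/2}$. Here $C$ is a constant.*

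*Proof.* Given $Q\in\mathcal P_i$ with $i\ge1$, we first find a spanning tree of $G[Q]$ whose fundamental cuts have $O(r^{i/2})$ edges (compare [10]). Split $Q$ recursively by separators, and run Kruskal's algorithm with deeper separator edges first. For each set $Y$ in the recursion, the tree then spans every component of $G[Y]$. An edge in the separator of $Y$ can therefore lie in the fundamental cut of a tree edge $e$ only if $e$ is inside $Y$. These sets $Y$ form a chain with geometrically decreasing sizes, which gives the bound.

Consider a bounded-degree tree with total weight at most $r\theta$ and vertex weights at most $\theta$. It can be cut at $O(r)$ edges into parts of weight at most $\theta$: repeatedly isolate a deepest vertex whose subtree weighs more than $\theta$.

Apply this once to vertex counts and once to the numbers of incident edges of $\partial Q$, and make both sets of cuts. Every part has at most $r^{i-1}$ vertices. Every edge between parts lies in the fundamental cut of a deleted edge. Hence each part has at most $B_i/r+O(r^{1+i/2})\le B_{i-1}$ boundary edges, provided $C$ is large. □

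**Definition 5.3 (Region).** *A region is a pair $X=(U,\Omega)$ such that $U$ is connected and $V\setminus\Omega$ is a component of $G-U$. We call $U$ its core and the edges of $\partial\Omega$ its ports.*

The set $\Omega$ is connected, so the ports form a dual cycle. We number them along this cycle, and call the face between the last and first ports the *base face*. A port $b$ has endpoints $\mathrm{in}(b)\in U$ and $\mathrm{out}(b)\notin\Omega$.

For each $i<k$, each $Q\in\mathcal P_i$ and each component $A$ of $G-Q$, we create an *inner region* $(Q,V\setminus A)$ and an *outer region* $(A,A)$. Their children are as follows.

- The inner region has a child $(Q',V\setminus A')$ for every child $Q'$ of $Q$. Here $A'$ is the component of $G-Q'$ containing $A$.
- The outer region has an inner child $(Q',V\setminus A')$ for every sibling $Q'\subseteq A$ of $Q$. Here $A'$ is the component of $G-Q'$ containing $V\setminus A$. It also has an outer child $(A'',A'')$ for every component $A''\subseteq A$ of $G-P$, where $P$ is the parent of $Q$.

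We always write $X'=(U',\Omega')$ for a child of $X$. We have $\Omega'\subseteq\Omega$, and the cores of the children partition $U$. Every chain of children ends, after fewer than $2k$ steps, at a leaf $(\{v\},\{v\})$.

The complement of a piece is a union of $O(kr)$ connected pieces, namely its siblings and those of its ancestors. So some $d=O(kr)$ bounds both the number of regions per piece and the number of children per region. A table indexed by these pieces lets us find, in $O(k)$ time, the child whose core contains a given vertex. Since $|\mathcal P_i|\le O(r)^{k-i}$,

$$\sum_{X}\ \sum_{X'\text{ child of }X}\big(|\partial U|+|\partial U'|\big)^2\le n^{1+O(1/k)}. \tag{1}$$

### 5.3 Exit weights and conditioned walks

For $y\in\Omega$ and a port $b$, let $g_X(y,b)>0$ be the total weight of the walks from $y$ that stay in $\Omega$ until a final step through $b$. For $s\ne t$ and the outer region $X$ with core $V\setminus\{t\}$, splitting at the first visit to $t$ gives

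$$\sigma(s,t)=\sigma(t,t)\sum_b g_X(s,b). \tag{2}$$

For any region $X$, child $X'$ and $v\in\Omega'$, splitting at the first exit from $\Omega'$ gives

$$g_X(v,b)=\sum_{x\in\partial\Omega'}\omega_x\,g_{X'}(v,x),\qquad
\omega_x=\begin{cases}g_X(\mathrm{out}(x),b)&\text{if }\mathrm{out}(x)\in\Omega,\\ [x=b]&\text{otherwise.}\end{cases} \tag{3}$$

Let $W_X(y,b)$ be one of the walks counted by $g_X(y,b)$, drawn with probability proportional to its weight. The random-walk reduction of [16], which is a Doob transform, shows that this is a Markov chain. It moves from $z$ to $z'\in\Omega$ with probability $w(zz')g_X(z',b)/g_X(z,b)$, and exits through $b$ with the remaining probability.

## 6 ALGORITHMS

### 6.1 Crossing parities

For each region $X$ and child $X'$, fix a dual walk $\zeta$ between their base faces that crosses only edges having an endpoint in $U$ and an endpoint outside $\Omega'$.

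Such a walk exists. The faces incident to $U$ are connected through edges incident to $U$. Follow such a connection from the base face of $X$ until the first face incident to $\Omega'$. That face also touches $V\setminus\Omega'$, so we can continue along the dual cycle $\partial\Omega'$.

For $v\in U$, concatenate these walks along the chain from $X$ to the leaf of $v$. The result, $\chi_v^X$, ends at a face incident to $v$ and crosses only edges incident to $U$. We write $\chi_v^X(W)$ for the number of its crossings with a walk or edge $W$. All sums of parities are taken modulo 2.

An *escape path* for $v$ is a path $\Pi$ in $\Omega$ from $v$ to $\mathrm{in}(p)$, together with the port $p$.

**Lemma 6.1.** *For each escape path $(\Pi,p)$ there is a function $\lambda:V\to\{0,1\}$, zero outside $\Omega$, such that every edge $e=zz'$ with no endpoint on $\Pi$ satisfies*

$$\chi_v^X(e)=\lambda(z)+\lambda(z')+[e\text{ is a port and }e<p].$$

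*Proof.* Extend $\chi_v^X$, crossing only edges incident to $\Pi$, to the face just before port $p$. Return to the base face across the ports $p-1,\dots,1$. This closed dual walk defines a cut. The cut has no edge inside the connected set $V\setminus\Omega$, so it equals $\partial Y$ for some $Y\subseteq\Omega$. Let $\lambda$ be the indicator of $Y$. □

Section 6.3 constructs a procedure $\mathrm{Parity}_X(y,b,v)$. Given an escape path, we call its answer *correct* if $y\notin\Pi$ and the answer is $\lambda(y)+[b<p]$. By Lemma 6.1, this value equals $\chi_v^X(W)$ for every walk $W$ from $y$ that avoids $\Pi$ and first leaves $\Omega$ in a final step through $b$.

A *probe* $(e,b,b')$ consists of an edge $e=yy'$ incident to $\Omega$ and ports $b,b'$ assigned to $y,y'$. An endpoint outside $\Omega$ must be assigned the port $e$ itself. We evaluate the probe at $v$ as

$$\chi_v^X(e)+\mathrm{Parity}_X(y,b,v)+\mathrm{Parity}_X(y',b',v),$$

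omitting the call for an endpoint outside $\Omega$. If the calls are correct, Lemma 6.1 shows that the value is

$$[b<p]+[b'<p]. \tag{4}$$

Thus a probe tells us on which side of $b,b'$ the port $p$ lies.

### 6.2 Search trees

The next lemma is a variant of Sperner's lemma.

**Lemma 6.2.** *Let $\mathcal I$ be a family of at least 8 disjoint intervals of ports, and let $\nu_y$ be a distribution on ports for each $y\in\Omega$. There are a fixed edge $e$ and a random probe $(e,b,b')$ such that:*

1. *the port assigned to an endpoint $y\in\Omega$ has distribution at most $14\nu_y$ pointwise;*
2. *among the intervals containing neither $b$ nor $b'$, at most $\frac{13}{14}|\mathcal I|$ lie on each side of $b,b'$.*

*Proof.* Let $\mathrm{pos}(b)\in\mathbb R/\mathbb Z$ be the fraction of intervals lying entirely before $b$. Divide the circle into 14 equal arcs. Label each $y\in\Omega$ by the midpoint of an arc that contains $\mathrm{pos}(b)$ with probability at least $1/14$ when $b\sim\nu_y$. Label the outer end of each port $b$ by $\mathrm{pos}(b)$.

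Suppose that the two labels of every edge are at distance less than $1/7$. Give each oriented edge its increment in $(-1/7,1/7)$. Join consecutive ports by boundary segments, with increments $0$ or $1/|\mathcal I|$ that sum to 1.

The disk is now divided into cells with at most seven sides. The sum around each cell is an integer of absolute value less than 1, so it is zero. Adding over all cells shows that the boundary sum is zero, a contradiction.

Hence some edge $e$ has labels at distance at least $1/7$. For each endpoint $y\in\Omega$, draw its port from $\nu_y$ conditioned on the chosen arc. This gives (1). The two positions are at circular distance at least $1/14$, which gives (2). □

A *search tree* for $\mathcal I$ is defined recursively. If $|\mathcal I|\le7$, the root is a leaf and *reports* all the intervals. Otherwise it stores a probe drawn by Lemma 6.2, reports the intervals containing $b$ or $b'$, and has one subtree for each side. The distributions $\nu_y$ may depend on the node. The tree has depth $O(\log n)$ and size $O(|\mathcal I|\log n)$.

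To search for $v$, we descend by evaluating the probes at $v$, and collect the reported intervals. If $p$ lies in $J\in\mathcal I$, the nodes whose families contain $J$ form the *true branch*. Its last node reports $J$. By (4), the search follows this branch for as long as its calls are correct.

### 6.3 Parity oracle

Fix $X$, a port $b$ of $X$, and a child $X'$. Cut $W_X(y,b)$ after every exit from $\Omega'$, and call the parts *rounds*. The last round may be empty and does not visit $\Omega'$. Every other round contains one *excursion* in $\Omega'$. An excursion has an exit port and, unless the whole walk starts with it, an entry port.

The successive exit ports form an absorbing Markov chain whose transitions are labeled by rounds. This chain does not depend on $y$. We prepare the following data, using fresh randomness for each item.

**Start records.** For $y\in\Omega$, sample the first round of $W_X(y,b)$ and record its crossing parity with $\zeta$. If it has an excursion, also record:

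- its exit port $x$, and its entry port $a$ when $y\notin\Omega'$;
- the first vertex $\hat y$ of the excursion that belongs to $U'$ or is adjacent to $U'$.

**Blocks.** Sample Wilson's tree for the chain of rounds. Decompose it into heavy paths [17], and call their dyadic subpaths *blocks*. The blocks have total length $O(|\partial\Omega'|\log n)$. Each path to the root is a disjoint union of $O(\log^2n)$ blocks.

**Gaps.** Suppose the excursions of a block have entry and exit ports $(a_i,c_i)$. Its *gaps* are the maximal intervals of the remaining ports of $X'$. The *signature* of a gap $J$ is the vector

$$\big([a_i<q]+[c_i<q]\big)_i\qquad(q\in J).$$

For each gap we store one bit, its *value*. This is the sum of its signature and the crossing parity of the block with $\zeta$.

Delete from $\Omega'$ the vertices of the block's excursions. Two ports whose inner endpoints lie in the same remaining component have the same signature, because two paths in a disk with interleaved ends must meet. If the component of $z$ contains the inner endpoint of a port, let $\mathrm{gap}(z)$ be the gap of one such port.

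**Locating a gap.** Build a search tree in $X'$ for the gaps of the block. Take $\nu_z$ to be the distribution of the first port through which $W_X(z,b)$ leaves $\Omega'$. A node whose probe has edge $zz'$ additionally reports $\mathrm{gap}(z)$ and $\mathrm{gap}(z')$, when they are defined.

Whenever two gaps reported on a common branch have different signatures, store a probe $(a_i,a_i,c_i)$ for a coordinate $i$ in which they differ.

**Algorithm 1: $\mathrm{Parity}_X(y,b,v)$**

1. If $X$ is a leaf, return 0. Otherwise find the child $X'$ with $v\in U'$.
2. Set $\xi$ to the parity in the start record of $(y,b,X')$. If the record has no excursion, return $\xi$.
3. Add $\mathrm{Parity}_{X'}(\hat y,x,v)$ to $\xi$. If there is an entry port $a$, also add $\chi_v^{X'}(a)$.
4. For each block in the decomposition of the tree path from $x$, skipping blocks without gaps:
   - Search for $v$ to obtain a list of gaps.
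   - Scan the list while keeping one gap. When the next gap has a different signature, evaluate their stored probe and keep the gap that agrees with it.
   - Add the value of the surviving gap to $\xi$.
5. Return $\xi$.

Each call makes $O(\log^3n)$ recursive calls, so the running time is $(\log n)^{O(k)}$.

*Size.* The sampled walks themselves are discarded. In the analysis, we regard start records as sampled for all $y$, but we store only those that can be read.

For every $X$ and $X'$, a *library* holds the records of all endpoints of $\partial U$ in $\Omega$, for all $b$, and the $\zeta$-parities of all edges of $\partial U$. Note that $\hat y$ is an endpoint of $\partial U'$ unless $y\in U'$. If $y\in U'$ is an endpoint of $\partial U$, then $\hat y=y$ is also an endpoint of $\partial U'$. Hence library records refer only to library records.

A stored probe needs further records only along the chains of regions whose cores contain one of its endpoints. It needs further edge parities only where a core contains both endpoints, since an edge with no endpoint in the core has parity zero. So each probe costs $O(kd)$ additional words. By (1), the oracle has size $n^{1+O(1/k)}$.

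### 6.4 Similarity estimation

Let $\kappa=(\log n)^{O(k)}$ be as in Theorem 7.1 below. For a large constant $C$, set

$$\alpha=\frac{\epsilon}{4k},\qquad \Lambda=\frac{C\kappa\log n}{\alpha},\qquad M=\left\lceil\frac{C\Lambda\log n}{\alpha}\right\rceil,\qquad T=\left\lceil\frac{C\log n}{\alpha^2}\right\rceil .$$

For each $(X,b,X')$, we build a *sketch* of the sum (3). For every port $x$ of $X'$ with $\omega_x>0$, draw an exponential variable $E_x$, store $\omega_x/E_x$, and define

$$f_x(z)=\omega_x\,g_{X'}(z,x)/E_x\qquad(z\in\Omega').$$

Throw these ports independently and uniformly into $M$ buckets. For each nonempty bucket, build a search tree in $X'$ whose intervals are single ports. At each node, $\nu_z$ is concentrated on the port of that node's family that maximizes $f_x(z)$. The *candidates* for $v\in U'$ are the $O(M\log n)$ ports reported by searching all these trees.

The index consists of $T$ independent copies of the parity oracle, each with its own sketches, together with the arc weights and the values $\sigma(t,t)$.

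**Algorithm 2: $\mathrm{Estimate}_X(v,b)$**

1. If $X$ is a leaf, return the weight of the arc leaving $v$ through $b$.
2. Find the child $X'$ with $v\in U'$.
3. In each copy $j$, let $Z_j$ be the maximum of $(\omega_x/E_x)\cdot\mathrm{Estimate}_{X'}(v,x)$ over the candidates $x$.
4. Return $\ln2$ times a median of $Z_1,\dots,Z_T$.

We answer a query by substituting these estimates into (2).

## 7 ERROR ANALYSIS

We first analyze the parity oracle.

**Theorem 7.1.** *There is $\kappa=(\log n)^{O(k)}$ with the following property. Fix a region $X$, a vertex $v\in U$, an escape path $(\Pi,p)$ for $v$, and a port $b$. Let $\varphi(y)=\Pr[W_X(y,b)\text{ visits }\Pi]$. For every $y\in\Omega$,*

$$\Pr[\mathrm{Parity}_X(y,b,v)\text{ is not correct}]\le\kappa\,\big(\varphi(y)+1/m\big).$$

*Proof.* Let $\tau_h=m^{h-2k}$. We prove the bound $L^h(\varphi(y)+\tau_h)$ for regions of height at most $h<2k$, where $L=O(k\log^4n)$. At a leaf, $\varphi(y)=1$ and there is nothing to prove.

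Otherwise, let $X'$ be the child with $v\in U'$. Follow $\Pi$, and then $p$, until the first exit from $\Omega'$. This gives an escape path $(\Pi',p')$ in $X'$, with respect to which we judge all recursive calls. The answers to those calls are independent of the data sampled for $X$.

By Wilson's theorem, we can couple the data of $X$ with a walk $W\sim W_X(y,b)$. Its first round is the one in the start record, and the loop erasure of its later rounds is the tree path used in step 4. The first round and the retained rounds form a walk $\hat W$ from $y$ through $b$, all of whose vertices lie on $W$. In this coupling, the search trees are sampled after $W$ and Wilson's tree.

We consider three bad events.

*Event 1: $W$ visits $\Pi$.* Its probability is $\varphi(y)$.

*Event 2: the child oracle is not correct on $(\hat y,x)$, or on $(\mathrm{in}(a_i),c_i)$ for some later excursion of $\hat W$.* We include all these calls, whether or not they are made.

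Condition on $\hat y$ and on all entry and exit ports of $W$. This determines which rounds are retained. Since weights multiply, the corresponding segments of $W$ are independent conditioned walks of $X'$. Let $u_i$ be their probabilities of visiting $\Pi'$. There are at most $m$ of them, because their exit ports are distinct.

The conditional probability of Event 1 is at least

$$1-\prod_i(1-u_i)\ge\tfrac12\min\Big\{1,\sum_i u_i\Big\}.$$

By induction, that of Event 2 is at most $\min\{1,L^{h-1}\sum_i(u_i+\tau_{h-1})\}$. Averaging gives

$$\Pr[\text{Event 2}]\le L^{h-1}\big(2\varphi(y)+\tau_h\big). \tag{5}$$

To define the third event, suppose that $W$ avoids $\Pi$. For a block used in step 4, let $R$ be the component containing $\Pi'$ after the block's excursions are deleted from $\Omega'$. The port $p'$ lies in a gap, so the block's search tree has a true branch. Call a probe on this branch *safe* if its edge has no endpoint in $R$.

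*Event 3: $W$ avoids $\Pi$, and some safe probe has a call that is not correct.*

Let $\Phi$ be the maximum of $\varphi$ over the vertices of $W$ in $\Omega$. Condition on $W$, on Wilson's tree, and on the probes above a given depth of the true branch. The edge at this depth is then determined. Suppose that its probe is safe and has an endpoint $z\in\Omega'$.

A walk from $z$ inside $\Omega'$ can reach $\Pi'$ only after visiting an excursion of the block, and $\varphi\le\Phi$ on these excursions. The strong Markov property gives

$$\sum_c\nu_z(c)\Pr[W_{X'}(z,c)\text{ visits }\Pi']\le\Phi,$$

because the left side is the probability that $W_X(z,b)$ visits $\Pi'$ before leaving $\Omega'$. By Lemma 6.2(1) and induction, the call at $z$ fails with probability at most $L^{h-1}(14\Phi+\tau_{h-1})$.

Stopping $W$ at its first vertex with $\varphi\ge\theta$ shows that $\theta\Pr[\Phi\ge\theta]\le\varphi(y)$. Integrating over $\theta$, we obtain

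$$\mathrm E[\Phi]\le\tau_h+\varphi(y)\ln(1/\tau_h).$$

There are $O(\log^2n)$ blocks and $O(\log n)$ depths, and $\ln(1/\tau_h)=O(k\log n)$. Therefore

$$\Pr[\text{Event 3}]\le O(k\log^4n)\,L^{h-1}\big(\varphi(y)+\tau_h\big). \tag{6}$$

Now suppose that none of the events occurs. In each block, the search follows the true branch until it reaches the end or meets a probe with an endpoint $z\in R$. In the first case it reports the gap of $p'$. In the second it reports $\mathrm{gap}(z)$, which has the same signature.

The rest of the list may be arbitrary. However, Event 2 does not occur, so every probe in the scan returns a coordinate of the signature of $p'$. The surviving gap therefore has this signature.

Finally, $\chi_v^X=\zeta+\chi_v^{X'}$. The algorithm adds the $\zeta$-parity of every round of $\hat W$. It also accounts for every crossing with $\chi_v^{X'}$:

- Step 3 covers the first entry port, if there is one, and the segment from $\hat y$ through $x$.
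- By Lemma 6.1, each later excursion, with its two ports, contributes $[a_i<p']+[c_i<p']$. Step 4 adds these bits.
- No other step of $\hat W$ is incident to $U'$, so no other step contributes.

The output is thus $\chi_v^X(\hat W)$, which is correct because $\hat W$ avoids $\Pi$. Adding $\varphi(y)$, (5) and (6) completes the induction. Take $\kappa=L^{2k}$. □

Next, we show that a sketch finds its largest term.

**Lemma 7.2.** *Fix $(X,b,X')$ and $v\in U'$. In each copy, the port $p$ maximizing $f_p(v)$ is a candidate with probability at least $1-\alpha/8$.*

*Proof.* Put $\pi_x=\omega_xg_{X'}(v,x)/g_X(v,b)$, so that $\sum_x\pi_x=1$. The minimum $E$ of the variables $E_x/\pi_x$ is exponential of mean one and independent of the minimizer $p$. Given $x\ne p$, memorylessness gives $E_x/\pi_x=E+E'/\pi_x$, with $E'$ an independent exponential variable. Hence

$$f_x(v)/f_p(v)\le\min\{1,\pi_xE/E'\}.$$

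The right side has mean $\int_0^1\frac{\pi_x}{\pi_x+\theta}\,d\theta=\pi_x\ln(1+1/\pi_x)$. By concavity of the logarithm, these means sum to at most $\ln(1+m)$.

Let $I$ be the bucket of $p$, and define

$$D=f_p-\Lambda\sum_{x\in I\setminus\{p\}}f_x .$$

By Markov's inequality, $D(v)>0$ except with probability $\Lambda\ln(1+m)/M\le\alpha/16$. Fix exponentials and buckets for which this holds. They are independent of the parity oracle.

Let $A$ be the component of $\{z\in\Omega':D(z)>0\}$ containing $v$. If $\mathrm{in}(p)\notin A$, splitting walks at their first step gives

$$0<D(z)\le\sum_{z'\in A}w(zz')D(z')\qquad(z\in A),$$

which contradicts $\rho(H)<1$. So there is an escape path $(\Pi,p)$ on which $f_p>\Lambda f_x$ for every $x\in I\setminus\{p\}$.

Consider a call $(y,x)$ on the true branch of $p$, before its last node. Then $x\in I\setminus\{p\}$, and $f_x(y)\ge f_p(y)$ by the choice of $\nu_y$. Let $h(y,z)$ be the total weight of the walks in $\Omega'$ from $y$ that meet $\Pi$ only at their last vertex $z$. We have

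$$\Pr[W_{X'}(y,x)\text{ visits }\Pi]=\sum_{z\in\Pi}\frac{h(y,z)f_x(z)}{f_x(y)}
\le\sum_{z\in\Pi}\frac{h(y,z)f_p(z)}{\Lambda f_x(y)}\le\frac{f_p(y)}{\Lambda f_x(y)}\le\frac1\Lambda .$$

By Theorem 7.1, one of these calls fails with probability $O(\kappa\log n)(1/\Lambda+1/m)$. This is at most $\alpha/16$, since $\kappa=n^{o(1)}$ and $\epsilon\ge n^{-1/2}$. If none fails, the search reports $p$. □

*Proof of Theorem 4.1.* Fix $(X,b,v)$, and first suppose that Algorithm 2 receives exact values from its recursive calls. By Section 4.1, the maximum over all ports is distributed as $g_X(v,b)/E$. Each of the events $E<e^{-\alpha}\ln2$ and $E>e^{\alpha}\ln2$ has probability at most $1/2-\alpha/4$.

By Lemma 7.2, restricting the maximum to the candidates changes these probabilities by at most $\alpha/8$. The copies are independent, so Hoeffding's inequality shows that the output is within a factor $e^{\pm\alpha}$ of $g_X(v,b)$, except with probability $2e^{-T\alpha^2/32}$. There are polynomially many triples $(X,b,v)$. With probability at least $1-1/n$, the bound holds for all of them.

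Assume that it does. The candidate lists do not depend on the recursive estimates, and maxima and medians are monotone and homogeneous. By induction, a region of height $h$ returns its values within a factor $e^{\pm h\alpha}$. Equation (2) then gives every $\sigma(s,t)$ within a factor $e^{\pm\epsilon/2}$, as required.

A sketch has $O(|\partial\Omega'|\log n)$ nodes, each costing $O(kd)$ words. By (1), all $T$ copies together have size $n^{1+O(1/k)}\epsilon^{-2}$.

Each call of Algorithm 2 makes $O(TM\log n)=(\log n)^{O(k)}\epsilon^{-4}$ recursive calls and probe evaluations. The recursion has depth less than $2k$, which gives the stated query time. □

## 8 APPLICATIONS

Theorem 4.1 applies to PPR with any positive restart probability, and to Katz similarity with any $\beta$ for which the sum converges. Since the weights are unrestricted, it also applies to counting.

**Corollary 8.1.** *Within the bounds of Theorem 4.1, an index can return, for every pair $s,t$:*

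1. *a $(1\pm\epsilon)$-approximation of the number of directed paths from $s$ to $t$ in a planar acyclic digraph;*
2. *the exact distance, and a $(1\pm\epsilon)$-approximation of the number of shortest paths, in a simple planar digraph with positive integer lengths.*

*Proof.* For (1), take $w\equiv1$. Then $H$ is nilpotent and $\sigma$ counts paths.

For (2), take $w(e)=\beta^{\mathrm{length}(e)}$ with $\beta=\epsilon n^{-2n}$. The similarity is zero exactly when $t$ is unreachable. Otherwise, let $\ell$ be the distance and $N\le n^n$ the number of shortest paths.

A walk of length $\ell+j$ decomposes into a path and cycles with at most $j$ arcs in total. There are thus at most $n^{n+j+1}$ such walks, and

$$\beta^{\ell}N\le\sigma(s,t)\le\beta^{\ell}(N+\epsilon/8).$$

An $(\epsilon/2)$-index returns a number in $\beta^\ell\,[1/2,\,2n^n]$. These intervals are disjoint for different $\ell$, so a logarithm and a rounding recover $\ell$. Dividing by $\beta^\ell$ gives the estimate of $N$. □

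## 9 CONCLUSION

On directed planar graphs, every walk-based similarity has a threshold-free index of almost linear size and subpolynomial query time. Conditioned random walks supply the separating curves that shortest paths supply in distance oracles.

Our result concerns size and query time. We have not optimized the preprocessing or implemented the index, and its polylogarithmic factors are large. It remains open whether the index can be built in almost linear time, as is possible for distances [15], and whether the exponent of $1/\epsilon$ in the query time can be made independent of $k$.
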